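\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mb}[1]{\mathbb{#1}}
\newcommand{\Rs}{\mc{R}_{\mathrm{split}}}
\newcommand{\Rc}{\mc{R}_{\mathrm{coset}}}
\newcommand{\Ra}{\mc{R}_{\mathrm{add}}}
\begin{document}

\title{On an Achievable Rate Region of $K$-Receiver Broadcast Channels via Group-Valued Checks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study discrete memoryless broadcast channels with $K$ receivers and private messages, and prove a single-letter inner bound with one inequality for each set of active receivers. The scheme makes group-valued checks of an auxiliary sequence public and applies Marton's binning conditionally on them, so no message is split. The bound contains the region of exhaustive message splitting and, for $K=3$, the coset code region. When only Abelian groups are used, the largest factor by which it can raise the sum rate of exhaustive splitting is $(1+o(1))\ln K$. Noncommutative checks, built from algebraic geometry codes, give a further gain. For every $K\ge2$ and every fixed $\ell$ there is a channel on which the full bound has a larger sum rate than the $\ell$-letter extension of its Abelian part, and hence than that of Marton's coding. We also show that the closed form stated by Tang, Xie and Wu for exhaustive splitting can exceed the capacity region when $K\ge3$. All comparisons are therefore made with the conditions of their scheme before rate elimination.
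\end{abstract}

\section{Introduction}

The study of discrete memoryless broadcast channels (DM-BCs) began with Cover's superposition coding \cite{Cover}. Marton \cite{Marton} combined a common layer with binning, and her region remained the best for two receivers until 2026. In that year Huang, Liu and Liu \cite{HLL} found a channel on which its two-letter extension is larger. Salek and Smith \cite{SS} then described the two-receiver capacity region through stationary state variables. Their states are able to store an entire block code, and no bound on the state alphabets is known.

For $K$ receivers, Tang, Xie and Wu \cite{TXW} assigned one codeword to every set of receivers and split each message over these sets. They stated a closed form indexed by ordered subsets of receivers. Romero and Varanasi \cite{RV} analyzed the same type of scheme for general message sets and kept the split rates in their description. For $K=3$, Padakandla and Pradhan \cite{PP} showed that coset codes can do better, because a receiver can decode the sum of two codewords as in \cite{KM}. They also suggested the use of groups. Schemes with both a coset layer and an unstructured layer appear in \cite[Sec.~V]{PP} and \cite{GP}.

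In this paper we give a larger inner bound for every $K\ge2$. We draw an i.i.d.\ auxiliary sequence, reveal some checks of it to all terminals, and apply Marton's binning to the resulting conditional law. A check costs rate once, but it helps every receiver that can test it. Common layers and coset codes are two ways of sharing a check among receivers. Arbitrary Abelian groups give more ways, and groups of triangular matrices allow two receivers to share a check even when their variables have no common part.

Two difficulties arise. The first is to express the conditional entropies by single-letter quantities. For Abelian groups we do this exactly, by a maximum over partitions of the auxiliary alphabet. The second is that a noncommutative check needs a good code that is closed under matrix multiplication. We assemble one from algebraic geometry codes.

Several ingredients are known. Coding conditionally on a public hash follows \cite{MM,YAG}. Optimizations over subgroups or subspaces occur in the analysis of group and linear codes \cite{KP,Lim}. The product property of algebraic geometry codes is familiar from secret sharing \cite{CC}. Our examples force a receiver to decode its interference, which is the mechanism of the example in \cite{PP}.

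The new region contains the exhaustive splitting region and the coset code region (Theorem~\ref{thm:incl}). On some channels its Abelian part is the capacity region and has about $\ln K$ times the sum rate of exhaustive splitting (Theorem~\ref{thm:log}). For each $K\ge2$ the full region is strictly larger than its Abelian part on some channel (Theorem~\ref{thm:strict}). Both separations hold against $\ell$-letter extensions for any fixed $\ell$, with a channel that depends on $\ell$. No inner bound can contain the closed form of \cite{TXW} for $K\ge3$, since that formula admits unachievable rates (Proposition~\ref{prop:false}).

\subsection{Notations}
We write $\mc K=\{1,\dots,K\}$, $[x]^+=\max\{x,0\}$, $R(\mc T)=\sum_{k\in\mc T}R_k$ and $V_{\mc T}=(V_k:k\in\mc T)$. Logarithms are binary unless another base is announced. Let $\mb A$ be the family of nonempty subsets of $\mc K$. Its members that contain $\mc S$ form $\mb A(\mc S)$, with $\mb A(k)=\mb A(\{k\})$, and its members of size above $s$ form $\mb A^{>s}$. An \emph{up-set} is a family $\mb G\subseteq\mb A$, possibly empty, that is closed under taking supersets. We put $U(\mb G)=(U_{\mc S}:\mc S\in\mb G)$.

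\section{Channel Model}
A DM-BC is a transition law $p(y_1,\dots,y_K|x)$ on finite alphabets, used without memory or feedback. The messages $M_k\in[1:2^{nR_k}]$ are independent and uniform. The encoder maps them to $X^n$, and receiver $k$ estimates $M_k$ from $Y_k^n$. The capacity region is the closure of the set of rate tuples at which the probability that some receiver errs can be made to vanish.

For a region $\mc R$, let $\Sigma(\mc R)$ be the supremum of $R(\mc K)$ over $\mc R$. The $\ell$-letter extension $\mc R^{(\ell)}$ is obtained by evaluating the region for $\ell$ uses of the channel and dividing by $\ell$.

\section{Preliminary}\label{sec:pre}

\subsection{Labels and additive checks}
Let $U$ be a random variable on a finite set $\mc U$. A \emph{label} is a function on $\mc U$, identified with the partition it induces and with its value at $U$. The constant label is $\emptyset$. We write $W\preceq W'$ if $W$ is a function of $W'$ on all of $\mc U$. The label $W\vee W'$ is the pair $(W,W')$, and $W\wedge W'$ is the finest label that is a function of each.

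An \emph{additive check} $(G,\Gamma,\alpha)$ consists of a finite Abelian group $G$, a group $\Gamma$ of maps $\mc U\to G$ under pointwise addition, and a weight $\alpha\ge0$. For a label $W$, let $G[W]$ be the subgroup generated by
\[
\{\xi(u)-\xi(u'):\ \xi\in\Gamma,\ W(u)=W(u')\}.
\]
Given finitely many additive checks $(G_c,\Gamma_c,\alpha_c)$ and a finite random variable $Z$ jointly distributed with $U$, define
\begin{equation}\label{eq:psi}
\mu(W)=\sum_c\alpha_c\log|G_c[W]|,\qquad
\Psi(Z)=\max_{W}\big\{H(U|W,Z)-\mu(W)\big\},
\end{equation}
where $W$ runs over all labels. Refining a label cannot increase $\mu$. Hence, for a label $V$,
\begin{equation}\label{eq:above}
\Psi(V,Z)=\max_{W\succeq V}\big\{H(U|W,Z)-\mu(W)\big\}.
\end{equation}
Moreover $G[W\wedge W']=G[W]+G[W']$ and $G[W\vee W']\subseteq G[W]\cap G[W']$, so
\begin{equation}\label{eq:sub}
\mu(W\wedge W')+\mu(W\vee W')\le\mu(W)+\mu(W').
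\end{equation}

For example, the \emph{plain check} on a label $L$ has $G=\mb Z_2$, with $\Gamma$ consisting of all binary functions of $L$. It adds $\alpha$ to $\mu(W)$ unless $L\preceq W$. As a second example take $\mc U=G=\mb Z_2^2$ and $\Gamma=\{0,\mathrm{id}\}$. Then $\mu(\emptyset)=2\alpha$, and each of the labels $u_1$, $u_2$, $u_1+u_2$ lowers $\mu$ by $\alpha$. Three receivers can thus obtain $\alpha$ check bits each at a total cost of $2\alpha$.

\subsection{Triangular checks}
Let $q$ be the square of a prime power and put $\gamma=1/(\sqrt q-1)$. Consider matrices over $\mb F_q$ divided into $J\times J$ blocks. For $i<j$, let $\mc N_{ij}$ be a linear space of $(i,j)$ blocks, and assume $\mc N_{ij}\mc N_{jl}\subseteq\mc N_{il}$. The block upper triangular matrices $g$ with identity diagonal blocks and $g_{ij}\in\mc N_{ij}$ form a group $\mathbf G$.

A \emph{triangular check} consists of such a group, a map $\zeta:\mc U\to\mathbf G$, and numbers $0\le w_1\le\dots\le w_J<1$. With $w_{ij}=w_j-w_i$, its \emph{cost} is
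\begin{equation}
\sigma=\sum_{i<j}(1-w_{ij}+\gamma)\log|\mc N_{ij}|.
\end{equation}
Block $(i,j)$ \emph{tests} a pair $W\preceq W'$ if there are a label $L:\mc U\to\mb F_q$ and a linear form $\chi$ on $\mc N_{ij}$ such that $W'=W\vee L$ and
\begin{equation}\label{eq:test}
L(u')-L(u)=\chi\big([\zeta(u)^{-1}\zeta(u')]_{ij}\big)\quad\text{whenever }W(u)=W(u').
\end{equation}
The \emph{credit} $\kappa(W,W')$ is the maximum of $(1-w_{ij})\log(q-1)$ over the blocks that test the pair, and is zero if there are none. Finally, for a label $V$, define
\begin{equation}\label{eq:delta}
\Delta(V|Z)=\min\sum_{s=1}^{m}\big[\Psi(W_{s-1},Z)-\Psi(W_s,Z)-\kappa(W_{s-1},W_s)\big]^+,
\end{equation}
where the minimum is over all chains $\emptyset=W_0\preceq W_1\preceq\dots\preceq W_m=V$. The trivial check $J=1$ has $\sigma=\kappa=0$.

\subsection{Earlier regions}\label{sec:old}
Split $R_k=\sum_{\mc S\ni k}R_{k,\mc S}$ into nonnegative parts and let $\bm R_{\mc S}=\sum_{k\in\mc S}R_{k,\mc S}$. The region $\Rs$ is the closed convex hull of the tuples for which there are a splitting, a pmf $p(u(\mb A),x)$ and real numbers $\rho_{\mc S}$, called redundancies, with
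\begin{align}
\sum_{\mc S\in\mb G}(\bm R_{\mc S}+\rho_{\mc S})&\le H(U(\mb G))&&\text{for all up-sets }\mb G,\label{eq:cov}\\
\sum_{\mc S\in\mb A(k)\setminus\mb G}\rho_{\mc S}&\ge H\big(U(\mb A(k))\,\big|\,U(\mb G),Y_k\big)&&\text{for all }k\text{ and up-sets }\mb G\subseteq\mb A(k).\label{eq:pack}
\end{align}
To compare with \cite{TXW}, take $\rho_{\mc S}$ to be $H(U_{\mc S}|U(\mb A(\mc S)\setminus\{\mc S\}))$ minus the rate of codebook $\mc S$. Their packing conditions become \eqref{eq:pack}. Their hierarchical covering conditions, summed over the levels of $\mb G$, imply \eqref{eq:cov}. Thus $\Rs$ contains every tuple that meets the conditions of their scheme. The same substitution applies to \cite[Thm.~3]{RV} with private messages. The case $K=2$ is Marton's scheme.

For $K=3$ we define $\Rc\supseteq\Rs$ by appending a coset layer. For $\{i,j,k\}=\mc K$, let $E_{ij}$ and $E_{kj}$ take values in a finite field $\mb F^{(j)}$. The variable $E_{ij}$ carries a part of message $i$ and has a redundancy $\rho'_{ij}\ge0$, which stands for $\log|\mb F^{(j)}|$ minus its code rate. A combination $E_{ij}+\theta E_{kj}$ with $\theta\ne0$ carries no message and has redundancy $\min\{\rho'_{ij},\rho'_{kj}\}$. Receiver $j$ decodes $U(\mb A(j))$ and the three variables $E_{ji}$, $E_{jk}$, $E_{ij}+E_{kj}$.

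Call a collection \emph{admissible} if it consists of $U(\mb G)$ for an up-set $\mb G$ and, for each $j$, either a subset of $\{E_{ij},E_{kj}\}$ or one combination. We impose \eqref{eq:cov} on every admissible collection. We impose \eqref{eq:pack} on the variables decoded by each receiver, given any admissible subcollection of them. All entropies may be conditioned on a time-sharing variable $Q$. When $U_{\mc S}$ is used only for singletons, these are the conditions of the coset scheme of \cite[Sec.~IV]{PP}, written in terms of redundancies.

\section{Main Results}

\begin{thm}\label{thm:main}
Fix a pmf $p(u,x)$, labels $V_1,\dots,V_K$, finitely many additive checks and one triangular check. A nonnegative tuple $(R_k:k\in\mc K)$ belongs to the capacity region if
\begin{equation}\label{eq:main}
R(\mc T)\le\Psi(\emptyset)-\sigma-\Delta(U|V_{\mc T})-\sum_{k\in\mc T}\Delta(V_k|Y_k)
\end{equation}
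for every nonempty $\mc T\subseteq\{k:R_k>0\}$.
\end{thm}
\begin{proof}
The checks of $U^n$ serve as a time-sharing variable for Marton's binning over blocks of length $n$. Section~\ref{sec:scheme} gives the details.
\end{proof}

Let $\mc R$ be the closed convex hull of all tuples given by Theorem~\ref{thm:main}. The next lemma supplies the entropies needed by the scheme.

\begin{lem}[Check Lemma]\label{lem:check}
Let $U^n$ be i.i.d. Along an unbounded sequence of lengths $n$ there is a finite random variable $\widetilde Q$, a function of $U^n$ and of independent randomness, such that
\begin{align}
H(U^n|\widetilde Q)&\ge n\big(\Psi(\emptyset)-\sigma\big)-o(n),\label{eq:c1}\\
H(V^n|Z^n,\widetilde Q)&\le n\Delta(V|Z)+o(n)\label{eq:c2}
\end{align}
for every label $V$ and every $Z$. Here the pairs $(U_t,Z_t)$ are i.i.d.\ and independent of that randomness.
\end{lem}
\begin{proof}
This is proved in Appendix~\ref{app:check}.
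\end{proof}

\begin{cor}\label{cor:add}
With additive checks only, \eqref{eq:main} reads
\begin{equation}\label{eq:add}
R(\mc T)\le g(\mc T)\triangleq\Psi(\emptyset)-\Psi(V_{\mc T})-\sum_{k\in\mc T}\big(\Psi(Y_k)-\Psi(V_k,Y_k)\big).
\end{equation}
\end{cor}
\begin{proof}
By \eqref{eq:above} the differences in \eqref{eq:delta} are nonnegative, so the sum telescopes. Also $\Psi(U)=0$.
\end{proof}

Let $\Ra\subseteq\mc R$ be the closed convex hull of the tuples obtained with additive checks only. The following two lemmas bound it from inside and from outside.

\begin{lem}\label{lem:suff}
Fix additive checks and labels $Q\preceq V_k$, $k\in\mc K$. A nonnegative tuple belongs to $\Ra$ if, for all nonempty $\mc T$ and all $k$,
\begin{align}
R(\mc T)+\mu(Q)-\mu(W)&\le H(W|Q)&&\text{for all }W\succeq V_{\mc T},\label{eq:s1}\\
\mu(W)-\mu(V_k)&\ge H(V_k|W,Y_k)&&\text{for all }Q\preceq W\preceq V_k.\label{eq:s2}
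\end{align}
\end{lem}
\begin{proof}
Add the plain check on $Q$ with weight $H(Q)$. A label $W$ that does not determine $Q$ then does no better in \eqref{eq:psi} than $W\vee Q$. The new check therefore replaces each $\Psi(Z)$ by $\Psi(Q,Z)$, where $\Psi$ and $\mu$ still refer to the original checks.

Since $\Psi(Q)\ge H(U|Q)-\mu(Q)$, \eqref{eq:above} and \eqref{eq:s1} give $\Psi(Q)-\Psi(V_{\mc T})\ge R(\mc T)$. Next let $W\succeq Q$ attain $\Psi(Q,Y_k)$. Then
\begin{align*}
\Psi(Q,Y_k)-\Psi(V_k,Y_k)&\le H(V_k|W,Y_k)-\mu(W)+\mu(W\vee V_k)\\
&\le H(V_k|W\wedge V_k,Y_k)-\mu(W\wedge V_k)+\mu(V_k)\le0,
\end{align*}
by \eqref{eq:above}, \eqref{eq:sub} and \eqref{eq:s2} in turn. So \eqref{eq:add} holds for the enlarged set of checks.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\beta_t$ be the supremum of $H(V_{\mc T})-\sum_{k\in\mc T}H(V_k|Y_k)$ over all $|\mc T|=t$ and all pmfs $p(v_{\mc T},x)$. Then $\Sigma(\Ra)\le\sum_{t=1}^K\beta_t/t$.
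\end{lem}
\begin{proof}
Replace each $V_k$ by a finer label that attains $\Psi(V_k,Y_k)$ in \eqref{eq:above}. This does not decrease $g$, and now $\Psi(V_k,Y_k)=H(U|V_k,Y_k)-\mu(V_k)$.

Fix $\mc T$. For $k\in\mc T$, let $C_k\succeq V_{\mc T\setminus k}$ attain $\Psi(V_{\mc T\setminus k})$, and put $W_k=V_k\wedge C_k$. Bound $\Psi(V_{\mc T})$ from below using $V_k\vee C_k$, and $\Psi(Y_k)$ using $W_k$. By \eqref{eq:sub} the four terms in $\mu$ have a nonpositive sum, so
\[
g(\mc T)-g(\mc T\setminus k)\le H(V_k|C_k)-H(V_k|W_k,Y_k).
\]
The label $Q=W_{\mc T}$ is a function of every $C_k$. Hence the right side is at most $H(V_k|V_{\mc T\setminus k},Q)-H(V_k|Q,Y_k)$, and
\[
\sum_{k\in\mc T}\big(g(\mc T)-g(\mc T\setminus k)\big)\le H(V_{\mc T}|Q)-\sum_{k\in\mc T}H(V_k|Q,Y_k)\le\beta_{|\mc T|}.
\]
Let $\bar g_t$ be the average of $g$ over the $t$-element subsets of $\{k:R_k>0\}$. Then $\bar g_0=0$ and $\bar g_t-\bar g_{t-1}\le\beta_t/t$. Sum over $t$, and note that every $\beta_t\ge0$.
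\end{proof}

\begin{thm}\label{thm:incl}
For every DM-BC, $\Rs\subseteq\Ra$. For $K=3$, also $\Rc\subseteq\Ra$.
\end{thm}
\begin{proof}
Appending an independent uniform variable to $U_{\mc S}$ and adding its entropy to $\rho_{\mc S}$ preserves \eqref{eq:cov} and \eqref{eq:pack}. We may thus assume that $\rho_{\mc S}\ge0$ and that no $U_{\mc S}$ is constant. Take $U=U(\mb A)$ on the full product alphabet, $V_k=U(\mb A(k))$ and $Q=\emptyset$. For each $\mc S$ use the plain check on $U(\mb A(\mc S))$ with weight $\rho_{\mc S}$.

For a label $W$, the family $\mb G_W=\{\mc S:U(\mb A(\mc S))\preceq W\}$ is an up-set, $U(\mb G_W)\preceq W$, and $\mu(Q)-\mu(W)=\sum_{\mc S\in\mb G_W}\rho_{\mc S}$. If $W\succeq V_{\mc T}$, then $\mb G_W$ contains every set that meets $\mc T$, so \eqref{eq:cov} gives \eqref{eq:s1}. Since $\mb G_{V_k}=\mb A(k)$, \eqref{eq:pack} gives \eqref{eq:s2}.

For $\Rc$, append $Q$ and all $E_{ij}$ to $U$, and let $V_j$ consist of $Q$ and everything decoded by receiver $j$. Put $\rho''_j=\min\{\rho'_{ij},\rho'_{kj}\}$. Add the plain check on each $E_{ij}$ with weight $\rho'_{ij}-\rho''_j$. For each $j$ add a check of weight $\rho''_j/\log|\mb F^{(j)}|$, where $G=(\mb F^{(j)})^2$ and $\Gamma$ consists of the scalar multiples of $(E_{ij},E_{kj})$. For this check, $G[W]$ is the subspace annihilated by those linear forms of the pair that $W$ determines. It follows that $\mu(Q)-\mu(W)$ is the total redundancy of the largest admissible collection determined by $W$. The argument of the previous paragraph applies to this collection.
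\end{proof}

\begin{thm}\label{thm:log}
(a) For every DM-BC, $\Sigma(\Ra)\le(1+\frac12+\dots+\frac1K)\,\Sigma(\Rs)$.

(b) There is an absolute constant $c_0$ such that, for every sufficiently large $K$ and every $\ell\ge1$, some $K$-receiver DM-BC has capacity region $\Ra$ and satisfies
\[
\Sigma(\Ra)\ge(\ln K-2\ln\ln K-c_0)\,\Sigma\big(\Rs^{(\ell)}\big)>0.
\]
\end{thm}
\begin{proof}
For (a), it suffices by Lemma~\ref{lem:upper} to show $\beta_t\le\Sigma(\Rs)$. For a fixed pmf, $f(\mc T)=H(V_{\mc T})-\sum_{k\in\mc T}H(V_k|Y_k)$ is submodular. Let $\mc T^*$ maximize it. Add the elements of $\mc T^*$ one at a time, and let $R_k$ be the increment of $f$ at $k$. Submodularity gives $R_k\ge f(\mc T^*)-f(\mc T^*\setminus k)\ge0$ and $R(\mc T)\le f(\mc T)$ for $\mc T\subseteq\mc T^*$. Take $U_{\{k\}}=V_k$ and $\rho_{\{k\}}=H(V_k|Y_k)$ for $k\in\mc T^*$, and leave all other layers unused. Then \eqref{eq:cov} and \eqref{eq:pack} hold, with sum rate $f(\mc T^*)$. Part (b) is proved in Appendix~\ref{app:log}.
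\end{proof}

\begin{thm}\label{thm:strict}
For every $K\ge2$ and every $\ell\ge1$, some $K$-receiver DM-BC satisfies $\Sigma(\mc R)>\Sigma\big(\Ra^{(\ell)}\big)$.
\end{thm}
\begin{proof}
For $K=2$, Section~\ref{sec:two} constructs the channel and proves the lower bound \eqref{eq:lower}. Appendix~\ref{app:strict} proves the upper bound \eqref{eq:upper}, which is smaller when $q$ is large. For $K>2$, add receivers with constant outputs. Their rates are zero, so they do not enter \eqref{eq:main}.
\end{proof}

\begin{prop}\label{prop:false}
For every $K\ge3$ there is a DM-BC on which the region stated in \cite[Thm.~1]{TXW} is not contained in the capacity region.
\end{prop}
\begin{proof}
The example is given in Appendix~\ref{app:false}.
\end{proof}

\begin{rem}[Comparison with Marton's coding and coset coding]
Without checks, $\Psi(Z)=H(U|Z)$ and \eqref{eq:main} is Marton's bound with private layers only. By Theorems~\ref{thm:incl} and \ref{thm:strict}, $\mc R$ is strictly larger on some channel than Marton's region for $K=2$, than $\Rc$ for $K=3$, and than $\Rs$ for every $K\ge2$. For schemes with two layers, the inclusion is proved for the conditions written in Section~\ref{sec:old}; we have not matched them term by term with those of \cite{GP}. We do not claim that $\mc R$ contains the multi-letter extensions of these regions, and we give no cardinality bound on $\mc U$.
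\end{rem}

\section{Achievable Coding Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}
A two-receiver example first shows how a triangular check is shared. The general proof follows and does not depend on the example.

\subsection{Checks for a 2-receiver DM-BC}\label{sec:two}
Here logarithms have base $q$, and $q\to\infty$ through squares of prime powers. Let $r=38$ and $\eta=q^{-1/4}$. The input is $X=(a,b,c,B_1,B_2)$, with $a,b\in\mb F_q^r$ and $c,B_1,B_2\in\mb F_q$. Put
\[
A_1=(a,\,c-a^{\mathsf T}b),\qquad A_2=(b,\,c).
\]
Denote the coordinates of $A_k$ by $A_k(1),\dots,A_k(r+1)$, and set $A_k(0)=0$. Receiver $k$ observes
\[
Y_k=\big(Y_k',\ D_k,\ B_k+A_k(D_k)\big).
\]
Here $Y_k'$ equals $A_k$ with probability $\eta$ and is an erasure otherwise. The index $D_k$ is uniform on $[0:r+1]$ and independent of everything else.

Let $U=X$ be uniform and $V_k=(A_k,B_k)$. We use no additive check, and the triangular check
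\[
\zeta(U)=\begin{pmatrix}1&a^{\mathsf T}&c\\0&I_r&b\\0&0&1\end{pmatrix},\qquad(w_1,w_2,w_3)=(0,\eta,2\eta).
\]
Both $\gamma$ and $1-\log(q-1)$ are $o(\eta)$. Thus
\[
\Psi(\emptyset)-\sigma=2+(2r+2)\eta-o(\eta).
\]
The blocks of $\zeta(u)^{-1}\zeta(u')$ above the diagonal are $(a'-a)^{\mathsf T}$, $b'-b$ and $c'-c-a^{\mathsf T}(b'-b)$. Adjoining one coordinate of $a$ or $b$ to any label therefore has credit $1-\eta-o(\eta)$. The corner block is the increment of $c-a^{\mathsf T}b$ when $a=a'$, and the increment of $c$ when $b=b'$. So this single block tests the last coordinate of $A_k$ at \emph{both} receivers, with credit $1-2\eta-o(\eta)$.

To bound $\Delta(V_k|Y_k)$, adjoin the coordinates of $A_k$ in order, and then $B_k$. Each coordinate has conditional entropy $1-\eta$, and $B_k$ is then determined. Hence $\Delta(V_k|Y_k)\le\eta+o(\eta)$. To bound $\Delta(U|V_k)$, adjoin $V_k$, then the $r$ missing coordinates of $(a,b)$, and then the rest. This gives $\Delta(U|V_k)\le1+r\eta+o(\eta)$. Finally $\Delta(U|V_1,V_2)=0$. So \eqref{eq:main} permits $R_k\le1+(r+1)\eta-o(\eta)$ and $R_1+R_2\le2+2r\eta-o(\eta)$, and
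\begin{equation}\label{eq:lower}
\Sigma(\mc R)\ge2+2r\eta-o(\eta).
\end{equation}

\subsection{Coding scheme for $K\ge2$}
Discard the receivers of rate zero. Fix one of the lengths $n$ of Lemma~\ref{lem:check}, and let $(U^n,X^n)$ be i.i.d.\ according to $p(u,x)$. This defines a joint law of $(\widetilde Q,V_1^n,\dots,V_K^n,X^n)$. We regard $n$ channel uses as one letter and code over $n'$ such letters.

\subsubsection{Codebook generation}
Draw $n'$ i.i.d.\ copies of $\widetilde Q$ and reveal them to all terminals. For each $k$ and each of the $2^{n'nR_k}$ messages, generate a subcodebook of $2^{n'r_k}$ independent words, letter by letter from $p(v_k^n|\tilde q)$.

\subsubsection{Encoding}
Choose one word from each indexed subcodebook so that these words and the public sequence are jointly typical. If this is impossible, choose arbitrary words. Produce the input letter by letter from $p(x^n|\tilde q,v_1^n,\dots,v_K^n)$. For each message tuple this randomness can later be fixed without increasing the error probability.

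\subsubsection{Decoding}
Receiver $k$ looks for the unique subcodebook containing a word that is jointly typical with its output and the public sequence.

\subsubsection{Analysis of the probability of error}
Let $n'\to\infty$, with sufficiently small typicality parameters. By the multivariate covering lemma \cite[Ch.~8]{nit}, encoding succeeds with probability tending to one if, for all nonempty $\mc T$,
\[
\sum_{k\in\mc T}r_k>\sum_{k\in\mc T}H(V_k^n|\widetilde Q)-H(V_{\mc T}^n|\widetilde Q).
\]
Given the public sequence, the words in the other subcodebooks are independent of the outputs. By the conditional typicality and packing lemmas \cite[Chs.~2, 3]{nit}, decoding succeeds with probability tending to one if $nR_k+r_k<I(V_k^n;Y_k^n|\widetilde Q)$.

\subsubsection{Eliminating $(r_k:k\in\mc K)$}
Each $r_k$ has a single upper bound, and we choose it just below that bound. All conditions, including $r_k>0$, can then be met if for all nonempty $\mc T$
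\[
nR(\mc T)<H(V_{\mc T}^n|\widetilde Q)-\sum_{k\in\mc T}H(V_k^n|Y_k^n,\widetilde Q).
\]
Now $H(V_{\mc T}^n|\widetilde Q)=H(U^n|\widetilde Q)-H(U^n|V_{\mc T}^n,\widetilde Q)$. By Lemma~\ref{lem:check}, the right side above is at least $n$ times the right side of \eqref{eq:main}, less $o(n)$. Given a tuple as in Theorem~\ref{thm:main}, lower each positive rate by an arbitrarily small amount and take $n$ large. The lowered tuple is achievable, which proves the theorem.

\section{Conclusion}
Public checks replace message splitting and lead to a single-letter inner bound with one inequality per set of active receivers. Additive checks recover exhaustive splitting and coset coding, and their largest gain in sum rate over exhaustive splitting is a factor $(1+o(1))\ln K$. Triangular checks enlarge the region further, already for two receivers. The largest gain they can give remains open.

\appendices
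\section{Proof of Check Lemma~\ref{lem:check}}\label{app:check}

\emph{Additive checks.} For each $c$, form $\lceil n\alpha_c\rceil$ sums $\sum_{t=1}^n\xi_t(U_t)$, each with fresh independent maps $\xi_t$ uniform on $\Gamma_c$. Let $F$ list all maps and all sums. Let $\mc L_Z$ be the set of sequences $\tilde u^n$ that have the same sums as $U^n$ and the same joint type with $Z^n$. Given $Z^n$, $F$ and this type, $U^n$ is uniform on $\mc L_Z$. The type has entropy $O(\log n)$, so
\[
\mathrm E\log|\mc L_Z|=H(U^n|Z^n,F)-O(\log n).
\]
We claim that
\begin{equation}\label{eq:list}
\tfrac1n\log|\mc L_Z|\to\Psi(Z)\quad\text{in probability and in mean.}
\end{equation}

For any label $W$, the maps and $W^n$ confine each sum of check $c$ to a coset of $G_c[W]$. Hence
\[
H(U^n|Z^n,F)\ge H(U^n|W^n,Z^n,F)\ge nH(U|W,Z)-n\mu(W)-O(1).
\]
The mean in \eqref{eq:list} is therefore at least $\Psi(Z)-o(1)$.

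For the other direction fix $(u^n,z^n)$ and a candidate $\tilde u^n$. Let $W$ be the partition of $\mc U$ into the components of the graph with edges $\{u_t,\tilde u_t\}$. The map
\[
(\xi_1,\dots,\xi_n)\mapsto\sum_t\big(\xi_t(u_t)-\xi_t(\tilde u_t)\big)
\]
is a homomorphism on $\Gamma_c^n$. Its image is $G_c[W]$, since differences within a component telescope along paths. All sums of the two sequences thus agree with probability at most $2^{-n\mu(W)}$.

The candidates of the correct type that produce a given $W$ satisfy $W(\tilde u_t)=W(u_t)$ for all $t$. They lie in one conditional type class, of size at most $2^{n\hat H(U|W,Z)}$, where $\hat H$ is computed from the type of $(u^n,z^n)$. Consequently
\[
\mathrm E\big[|\mc L_Z|\,\big|\,u^n,z^n\big]\le\sum_W2^{n(\hat H(U|W,Z)-\mu(W))}.
\]
By the law of large numbers and Markov's inequality, $\Pr\{\frac1n\log|\mc L_Z|>\Psi(Z)+\epsilon\}\to0$ for each $\epsilon>0$. The variable lies in $[0,\log|\mc U|]$, so this and the bound on its mean prove \eqref{eq:list}.

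\emph{The triangular check.} We use the following consequence of the Ihara and Tsfasman--Vl\u adu\c t--Zink bound, applied to one-point codes; see \cite{TVZ} and \cite[Chs.~2, 7]{Sti}. For square $q$ there are arbitrarily large $n$ and linear codes $C(0),\dots,C(n-1)\subseteq\mb F_q^n$ such that:
\begin{itemize}
\item $\dim C(m)\ge m-\gamma n-o(n)$, uniformly in $m$;
\item $C(m)$ has minimum distance at least $n-m$;
\item coordinatewise products of words of $C(m)$ and $C(m')$ lie in $C(m+m')$ when $m+m'<n$.
\end{itemize}
Put $m_{ij}=\lfloor nw_j\rfloor-\lfloor nw_i\rfloor$, and draw independent uniform $\tau_{i,t}\in\mb F_q\setminus\{0\}$. Let $\mc C$ consist of those $(g_1,\dots,g_n)\in\mathbf G^n$ for which
\[
\big(\tau_{i,t}\tau_{j,t}^{-1}\chi([g_t]_{ij})\big)_{t=1}^n\in C(m_{ij})\quad\text{for all }i<j\text{ and all linear forms }\chi.
\]
We have $[gh]_{il}=g_{il}+h_{il}+\sum_{i<j<l}g_{ij}h_{jl}$ and $m_{ij}+m_{jl}=m_{il}$, and the scalars of blocks $(i,j)$ and $(j,l)$ multiply to that of $(i,l)$. So $\mc C$ is closed under multiplication and is a subgroup. Its index is
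\[
\prod_{i<j}|\mc N_{ij}|^{\,n-\dim C(m_{ij})}\le2^{n\sigma+o(n)}.
\]
Let $\widetilde Q$ consist of $F$, the scalars $\tau_{i,t}$ and the coset $\zeta(U^n)\mc C$. Then $H(U^n|\widetilde Q)\ge H(U^n|F)-n\sigma-o(n)$, which gives \eqref{eq:c1}.

Next let $\delta\in\mb F_q^n$ be nonzero with support of size $s$, and put $d=n-m_{ij}$. Multiplication by $(\tau_{i,t}\tau_{j,t}^{-1})_t$ makes $\delta$ uniform among the $(q-1)^s$ vectors with that support. If $s<d$, none of them is in $C(m_{ij})$. Otherwise a codeword among them is determined by $s-d+1$ of its nonzero coordinates. In both cases
\begin{equation}\label{eq:coll}
\Pr\big\{(\tau_{i,t}\tau_{j,t}^{-1}\delta_t)_t\in C(m_{ij})\big\}\le(q-1)^{-(n-m_{ij}-1)}.
\end{equation}

\emph{One step of a chain.} Let $W\preceq W'$, $h=\Psi(W,Z)-\Psi(W',Z)$ and $\kappa=\kappa(W,W')$. Let $\Omega$ consist of $W^n$, $Z^n$, $F$ and the joint type of $(U^n,Z^n)$. Given $\Omega$, the true value of $W'^n$ has probability $|\mc L_{W',Z}|/|\mc L_{W,Z}|$. By \eqref{eq:list}, with probability tending to one it belongs to a list of at most $2^{n(h+\epsilon)}$ sequences determined by $\Omega$.

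Keep an entry of this list if it equals $W'(\tilde u^n)$ for some $\tilde u^n$ with $W(\tilde u^n)=W^n$ and $\zeta(\tilde u^n)\in\zeta(U^n)\mc C$. The true entry is kept. Suppose $\kappa>0$, and take a block and a label $L$ that attain it. A false entry compatible with $W^n$ determines a nonzero vector $\delta=L(\tilde u^n)-L(U^n)$. By \eqref{eq:test}, it is kept only if the event in \eqref{eq:coll} occurs. The scalars are independent of $(U^n,\Omega)$, so the expected number of false entries kept is at most $2^{n(h-\kappa+\epsilon)+o(n)}$. This bound is trivial for $\kappa=0$.

By Jensen's inequality, $H(W'^n|\Omega,\widetilde Q)\le n[h-\kappa]^++n\epsilon+o(n)$. Removing the type from the conditioning costs $O(\log n)$, and $\epsilon$ is arbitrary. Hence
\[
H(W'^n|W^n,Z^n,\widetilde Q)\le n[h-\kappa]^++o(n).
\]
Summing along a minimizing chain in \eqref{eq:delta} proves \eqref{eq:c2}.

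\section{Proof of Theorem~\ref{thm:log}(b)}\label{app:log}
Let $q\ge K$ be a prime, and measure information in base $q$. Put $\delta=1/\log_2K$ and $d_0=\lceil\delta^{-2}\rceil$. Set $\lambda_d=d^{-2}$ for $d_0\le d\le K$ and $\lambda_d=0$ for $d<d_0$. For a large integer $N$, let $m_d=N^{K+1-d}$.

The input is $X=(P_1,\dots,P_K)$, where $P_d$ is a vector of $m_d$ polynomials over $\mb F_q$ of degree below $d$. Write $A_{k,d}=P_d(k)$ and $A_{k,<d}=(A_{k,1},\dots,A_{k,d-1})$. With probability $\lambda_d/m_d$ the channel selects level $d$ and a uniform matrix $\mathbf M$. Receiver $k$ then observes $d$, $\mathbf M$ and
\[
Z_{k,d}=A_{k,d}+\mathbf MA_{k,<d}\in\mb F_q^{m_d}.
\]
With the remaining probability all outputs are erased.

\emph{The capacity region.} The $Z_{k,d}$ are the values at the points $k$ of $m_d$ polynomials of degree below $d$. By Fano's inequality, achievable tuples satisfy
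\begin{equation}\label{eq:cap}
R(\mc T)\le\sum_d\lambda_d\min\{|\mc T|,d\}\quad\text{for all }\mc T.
\end{equation}
Conversely, let $U=X$ be uniform, $V_k=(A_{k,d})_d$ and $Q=\emptyset$. For each $d$, let $G_d$ be the space in which $P_d$ lies, let $\Gamma_d$ consist of the scalar multiples of the map $U\mapsto P_d$, and let $\alpha_d=1-\lambda_d/m_d$. A label $W$ confines $P_d$ to a coset of $G_d[W]$, so
\[
H(W)-\mu(\emptyset)+\mu(W)\ge\sum_d(1-\alpha_d)\log|G_d/G_d[W]|.
\]
If $W\succeq V_{\mc T}$, the members of $G_d[W]$ vanish on $\mc T$. The sum is then at least the right side of \eqref{eq:cap}, which gives \eqref{eq:s1}.

If $W\preceq V_k$, then $G_d[W]$ contains $G_d[V_k]$, the kernel of evaluation at $k$. Given $W$, the vector $A_{k,d}$ thus takes at most $|G_d[W]/G_d[V_k]|$ values. Given $A_{k,<d}$, the output reveals it with probability $1-\alpha_d$. The chain rule gives \eqref{eq:s2}. By Lemma~\ref{lem:suff}, both $\Ra$ and the capacity region equal \eqref{eq:cap}. Equal rates attain the constraint for $\mc K$, so
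\begin{equation}\label{eq:sumadd}
\Sigma(\Ra)=\sum_{d=d_0}^K1/d\ge\ln(K/d_0).
\end{equation}

\emph{A weighted bound for exhaustive splitting.} Let $\omega_s=\frac1s-\frac1{s+1}$ for $1\le s<K$ and $\omega_K=\frac1K$, so that $\sum_{s\ge j}\omega_s=1/j$. For a function $\psi$ on up-sets, put
\[
\Lambda(\psi)=\sum_{k,s}\omega_s\big(\psi(\mb A(k))-\psi(\mb A(k)\cap\mb A^{>s})\big)-\psi(\mb A)+\psi(\emptyset).
\]
Then $\Lambda(\psi)\ge0$ if $\psi$ is submodular, with equality if it is additive. To see this, list the sets $\mc S$ by decreasing size, and let $e_{\mc S}$ be the increment of $\psi$ when $\mc S$ joins all its predecessors. By submodularity, the difference indexed by $(k,s)$ is at least $\sum_{\mc S\ni k,\,|\mc S|\le s}e_{\mc S}$. Each $e_{\mc S}$ receives total weight one.

Now fix a solution of \eqref{eq:cov} and \eqref{eq:pack} for $\ell$ channel uses. Until the last step, implied constants depend only on $K$, $q$ and $\ell$. From here on write $V_k=U(\mb A(k))$ and $V_{k,s}=U(\mb A(k)\cap\mb A^{>s})$. The function $\phi(\mb G)=H(U(\mb G))-\sum_{\mc S\in\mb G}\rho_{\mc S}$ is submodular. By \eqref{eq:cov} it is nonnegative and $\phi(\mb A)\ge R(\mc K)$. By \eqref{eq:pack},
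\[
\phi(\mb A(k))-\phi(\mb G)\le I(V_k;Y_k^\ell|U(\mb G))\quad\text{for }\mb G\subseteq\mb A(k).
\]
Hence $\Lambda(\phi)\ge0$ yields
\begin{equation}\label{eq:dual}
R(\mc K)\le\sum_{k,s}\omega_sI(V_k;Y_k^\ell|V_{k,s}).
\end{equation}

We also have $\phi(\mb A(k))\le I(V_k;Y_k^\ell)=O(1)$. Every nonempty up-set is a union of intersections of the $\mb A(k)$. Since $\phi$ is nonnegative and submodular, it follows that $\phi=O(1)$ on all up-sets. Therefore
\begin{equation}\label{eq:near}
I\big(U(\mb G);U(\mb G')\,\big|\,U(\mb G\cap\mb G')\big)=O(1),\qquad\Lambda\big(H(U(\cdot))\big)=\Lambda(\phi)=O(1).
\end{equation}

Condition on the selected levels in \eqref{eq:dual}. A letter is unerased with probability $O(1/N)$, and its vector $Z_{k,d}$ has expected length $O(1)$. Blocks with two or more unerased letters thus contribute $O(1/N)$. So for one of the $\ell$ letters, which we now fix,
\begin{equation}\label{eq:one}
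\frac{R(\mc K)}\ell\le\sum_d\frac{\lambda_d}{m_d}I_d+O(1/N),\qquad I_d=\sum_{k,s}\omega_sI(V_k;Z_{k,d}|V_{k,s},\mathbf M).
\end{equation}

\emph{Receivers that know their interference.} Define the random sets
\[
\mc T_d=\big\{k:\ p(A_{k,<d}|V_k)\ge q^{-m_d}\big\}\quad(d\le K),\qquad\mc T_{K+1}=\emptyset.
\]
They decrease with $d$. Put $t_d=|\mc T_d|$ and $\Theta=(\mc T_d)_d$. Then $H(\Theta)=O(1)$, and $\mathbf M$ is independent of $(U(\mb A),X,\Theta)$. Let $I_d(\theta)$ be $I_d$ computed given $\Theta=\theta$, so that $I_d\le\mathrm EI_d(\Theta)+O(1)$.

Fix $d$, and call a nonnegative function of $\theta$ \emph{small} if its mean is $O(m_{d+1})$. The finitely many quantities in \eqref{eq:near}, computed given $\Theta=\theta$, are small. We make three observations.

1) $I_d(\theta)\le dm_d$ up to a small error. Let $Z=(Z_{k,d})_k$, $\psi_1(\mb G)=H(U(\mb G)|\theta)$ and $\psi_2(\mb G)=H(U(\mb G)|Z,\mathbf M,\theta)$. Replacing $Z_{k,d}$ by $Z$ gives
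\[
I_d(\theta)\le\Lambda(\psi_1)-\Lambda(\psi_2)+I(U(\mb A);Z|\mathbf M,\theta).
\]
The first term is small, $\Lambda(\psi_2)\ge0$, and the last term is at most $dm_d$.

2) The terms of $I_d(\theta)$ with $k\notin\mc T_d$ are small. We use the collision argument of privacy amplification \cite{BBCM}. Given $V_k=v$ and $\theta$, each value of $A_{k,<d}$ has probability at most $q^{-m_d}/p(\theta|v)$. Two conditionally independent inputs, with the same $\mathbf M$, therefore give the same $Z_{k,d}$ with probability at most $2q^{-m_d}/p(\theta|v)$. Entropy is at least collision entropy, so by Jensen's inequality
\[
m_d-H(Z_{k,d}|\mathbf M,v,\theta)\le\log\big(2/p(\theta|v)\big).
\]
The left side, averaged over $v$, bounds the terms in question. The right side has mean at most $\log2+H(\Theta)$.

3) The terms with $s\le t_{d+1}-d$ are small. For $k\in\mc T_{d+1}$, the variable $V_k$ confines $A_{k,<d+1}$ to $q^{m_{d+1}}$ values. For a $d$-element set $\mc D\subseteq\mc T_{d+1}$, put $\mb G_{\mc D}=\bigcup_{k\in\mc D}\mb A(k)$. By interpolation, $P=(P_1,\dots,P_d)$ satisfies $H(P|U(\mb G_{\mc D}),\theta)\le dm_{d+1}$. Now apply repeatedly, given $\theta$, the inequality
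\[
H(P|U(\mb G\cap\mb G'))\le H(P|U(\mb G))+H(P|U(\mb G'))+I\big(U(\mb G);U(\mb G')|U(\mb G\cap\mb G')\big).
\]
It shows that $H(P|U(\bigcap_{\mc D}\mb G_{\mc D}),\theta)$ is small. A set that meets every $\mc D$ has more than $t_{d+1}-d$ elements, so $H(P|U(\mb A^{>s}),\theta)$ is small. Finally,
\[
I(V_k;Z_{k,d}|V_{k,s},\mathbf M,\theta)\le I(V_k;P|V_{k,s},\theta)\le I(V_k;U(\mb A^{>s})|V_{k,s},\theta)+H(P|U(\mb A^{>s}),\theta),
\]
and both terms on the right are small.

Each remaining mutual information is at most $m_d$. Since $m_{d+1}/m_d=1/N$, \eqref{eq:one} gives
\begin{equation}\label{eq:opt}
\Sigma\big(\Rs^{(\ell)}\big)\le\max\sum_{d=d_0}^K\frac1{d^2}\min\Big\{d,\ \frac{t_d}{\max\{1,t_{d+1}-d+1\}}\Big\}+O(1/N),
\end{equation}
with the maximum over integers $K\ge t_1\ge\dots\ge t_{K+1}=0$.

\emph{The maximum.} Let $d^*$ be the first $d\ge d_0$ with $t_{d+1}\le(1+\delta)d$. The levels above $d^*$ contribute at most $(1+\delta)d^*\sum_{d>d^*}d^{-2}\le1+\delta$. Level $d^*$ contributes at most $1/d_0\le\delta$.

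For $d_0\le d<d^*$ we have $t_{d+1}-d\ge\delta t_{d+1}/2$. At most $\log_2K$ of these levels satisfy $t_d>2t_{d+1}$, and together they contribute at most $(\log_2K)/d_0\le\delta$. At each other such level the minimum is at most $4/\delta$, so these contribute at most $8/(\delta d_0)\le8\delta$.

For $N$ large, \eqref{eq:opt} is therefore at most $1+12\delta$. Dividing \eqref{eq:sumadd} by this bound gives $\ln K-2\ln\ln K-O(1)$, with an absolute constant. Serving a single receiver shows that $\Sigma(\Rs^{(\ell)})>0$.

\section{The Upper Bound for Theorem~\ref{thm:strict}}\label{app:strict}
We keep the channel and the units of Section~\ref{sec:two}. The first step is to show that, for large $q$ and any law of one input letter,
\begin{equation}\label{eq:dich}
H(A_1)+H(A_2)>2r-4\quad\Longrightarrow\quad I(A_1;A_2)\ge\log(3/2).
\end{equation}
The hypothesis gives $H(A_k)>r-5$ for both $k$. Call a value of $A_k$ light if its probability is at most $q^{17-r}$. If the other values have total probability $\pi$, then $H(A_k)\le\log2+r+1-18\pi$. So the light values have probability at least $11/18$.

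Let $p_1(a,e)$ and $p_2(b,c)$ be the pmfs of $A_1$ and $A_2$, set to zero outside the light values. Every input satisfies $e+a^{\mathsf T}b-c=0$. We bound the mass of this relation under $p_1p_2$ by the inner product estimate of \cite{CG}. For a nontrivial additive character $\varphi$ of $\mb F_q$, put
\[
f_1(a)=\sum_ep_1(a,e)\varphi(e),\qquad f_2(b)=\sum_cp_2(b,c)\varphi(-c).
\]
Then $\|f_k\|_1\le1$ and $\|f_k\|_\infty\le q^{18-r}$. The matrix $q^{-r/2}\varphi(a^{\mathsf T}b)$ is unitary, so
\[
\Big|\sum_{a,b}f_1(a)f_2(b)\varphi(a^{\mathsf T}b)\Big|\le q^{r/2}q^{18-r}=1/q.
\]
Averaging over all characters shows that the relation has mass at most $2/q$ under $p_1p_2$. Under the product of the full marginals, it thus fails with probability at least $(11/18)^2-2/q\ge1/3$. Under the joint law it always holds. Data processing for relative entropy gives \eqref{eq:dich}.

Now consider $\ell$ channel uses, with any pmf $p(v_1,v_2,x^\ell)$, and put $\nu=((1-\eta)/(r+2))^\ell$. For each $j\in[0:r+1]$, with probability $\nu$ all letters of $Y_k'$ are erased and all indices $D_k$ equal $j$. The outputs in these $r+2$ cases together determine $A_k^\ell$. So, given $V_k$, the erasure outputs and the indices, the last components of $Y_k^\ell$ have entropy at least $\nu H(A_k^\ell|V_k)$. Hence
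\[
I(V_k;Y_k^\ell)\le\eta\sum_{t=1}^\ell H(A_{k,t})+\ell-\nu H(A_k^\ell|V_k).
\]
In particular $\beta_1\le\ell(1+(r+1)\eta)$. Moreover,
\[
I(A_1^\ell;A_2^\ell)\le I(V_1;V_2)+H(A_1^\ell|V_1)+H(A_2^\ell|V_2),
\]
and since $\nu\le1$ we obtain
\[
I(V_1;Y_1^\ell)+I(V_2;Y_2^\ell)-I(V_1;V_2)\le2\ell+\eta\sum_t\big(H(A_{1,t})+H(A_{2,t})\big)-\nu I(A_1^\ell;A_2^\ell).
\]
If some letter satisfies the hypothesis of \eqref{eq:dich}, the right side is at most $2\ell+\ell(2r+2)\eta-\nu\log(3/2)$. This is below $2\ell$ for large $q$, because $\eta\ln q\to0$. If no letter does, the right side is at most $\ell(2+(2r-4)\eta)$. The latter value therefore bounds $\beta_2$, and Lemma~\ref{lem:upper} gives
\begin{equation}\label{eq:upper}
\Sigma\big(\Ra^{(\ell)}\big)\le\frac{\beta_1+\beta_2/2}{\ell}\le2+(2r-1)\eta.
\end{equation}

\section{Proof of Proposition~\ref{prop:false}}\label{app:false}
Let $K=3$. The input consists of six bits $a_1,a_2,a_3,b_1,b_2,b_3$, and $S$ is a fair bit drawn by the channel. For each cyclic shift $(k,i,j)$ of $(1,2,3)$, let
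\[
Y_k=(S,\ a_i\oplus a_j,\ b_k\oplus Sa_i).
\]
Take a uniform input, $U_{\{k\}}=b_k$, $U_{\{i,j\}}=a_k$ and a constant $U_{\mc K}$.

For independent auxiliaries, \cite[Thm.~1]{TXW} bounds $R(\mc T)$, for each ordering of $\mc T$, by a sum of one term per receiver. The term of receiver $k$ is the mutual information between $U(\mb A(k))$ and $Y_k$, given the auxiliaries it shares with earlier receivers. Here this is $2$ when at most one of $a_i,a_j$ is given, and $1$ when both are given. The stated region thus contains $(2,2,1)$.

Suppose there are codes with vanishing error and rates tending to $(2,2,1)$. For $k=1,2$, Fano's inequality gives $H(Y_k^n|S^n)\ge2n-o(n)$ and $H(Y_k^n|S^n,M_k)=o(n)$. The outputs for a state sequence and for its complement together determine $(a_i^n,a_j^n)$. Hence
\[
H(a_2^n,a_3^n|M_1)=o(n),\qquad H(a_3^n,a_1^n|M_2)=o(n).
\]
Since $M_1$ and $M_2$ are independent, $H(a_3^n)=o(n)$. Also $H(a_i^n\oplus a_j^n)\ge n-o(n)$ for $k=1,2$, so $a_1^n$ and $a_2^n$ each have entropy at least $n-o(n)$. By the independence of the messages,
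\[
H(a_1^n,a_2^n|M_3)\ge I(a_2^n;M_1)+I(a_1^n;M_2)\ge2n-o(n).
\]
Pairing complementary state sequences once more, we get
\[
H(Y_3^n|S^n,M_3)\ge H(a_1^n\oplus a_2^n|M_3)+\tfrac12H(a_1^n|a_1^n\oplus a_2^n,M_3)\ge\tfrac32n-o(n).
\]
As $H(Y_3^n|S^n)\le2n$, Fano's inequality forces $R_3\le1/2$, a contradiction. For $K>3$, add receivers with constant outputs and keep all new auxiliaries constant.

\begin{thebibliography}{99}
\bibitem{Cover} T.~M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, 1972.
\bibitem{Marton} K.~Marton, ``A coding theorem for the discrete memoryless broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{HLL} M.~Huang, Y.~Liu, and Y.~Liu, ``Sub-optimality of Marton's inner bound for the two-receiver broadcast channel,'' arXiv:2608.19869, 2026.
\bibitem{SS} F.~Salek and G.~Smith, ``A single-letter characterization of the broadcast channel capacity region,'' arXiv:2612.20853, 2026.
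\bibitem{TXW} R.~Tang, S.~Xie, and Y.~Wu, ``On the achievable rate region of the $K$-receiver broadcast channels via exhaustive message splitting,'' arXiv:2010.00851, Oct. 2020.
\bibitem{RV} H.~Romero and M.~K. Varanasi, ``Rate splitting, superposition coding and binning for groupcasting over the broadcast channel: A general framework,'' arXiv:2011.04745, 2020.
\bibitem{PP} A.~Padakandla and S.~S. Pradhan, ``Achievable rate region for three user discrete broadcast channel based on coset codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018; arXiv:1207.3146.
\bibitem{KM} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, 1979.
\bibitem{GP} F.~Gouiaa and A.~Padakandla, ``An achievable rate region for 3-user classical quantum broadcast channel via coset codes,'' arXiv:2503.08755, 2025.
\bibitem{MM} J.~Muramatsu and S.~Miyake, ``Hash property and coding theorems for sparse matrices and maximum-likelihood coding,'' arXiv:0801.3878, 2008.
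\bibitem{YAG} M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Achievability proof via output statistics of random binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014.
\bibitem{KP} D.~Krithivasan and S.~S. Pradhan, ``Distributed source coding using Abelian group codes: A new achievable rate-distortion region,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
\bibitem{Lim} S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``Towards an algebraic network information theory: Simultaneous joint typicality decoding,'' arXiv:1901.03274, 2019.
\bibitem{CC} H.~Chen and R.~Cramer, ``Algebraic geometric secret sharing schemes and secure multi-party computations over small fields,'' in \emph{Proc. CRYPTO}, 2006.
\bibitem{nit} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge Univ. Press, 2011.
\bibitem{TVZ} M.~A. Tsfasman, S.~G. Vl\u adu\c t, and T.~Zink, ``Modular curves, Shimura curves, and Goppa codes, better than Varshamov--Gilbert bound,'' \emph{Math. Nachr.}, vol.~109, 1982.
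\bibitem{Sti} H.~Stichtenoth, \emph{Algebraic Function Fields and Codes}, 2nd ed. Springer, 2009.
\bibitem{BBCM} C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{CG} B.~Chor and O.~Goldreich, ``Unbiased bits from sources of weak randomness and probabilistic communication complexity,'' \emph{SIAM J. Comput.}, vol.~17, 1988.
\end{thebibliography}
\end{document}
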